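\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cL}{\mathcal L}
\newcommand{\cLwd}{\mathcal L_\lambda}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\eah}{\epsilon_{\rm ah}}
\newcommand{\op}{{\rm op}}
\DeclareMathOperator{\aconv}{absconv}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Memorization Is Unstable in Deep Residual Networks\\ under Gradient Descent with Weight Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weight decay is believed to move a network from memorization to generalization, but for deep nonlinear networks existing theory does not exclude that training stops at a memorizing local minimum. We exclude this for residual networks of any depth with a wide residual stream. The main tool is a layerwise inequality that holds at every second-order stationary point, for every activation and data set: up to any depth, the weights that read from the stream are dominated by the weights that have written to it. If the activation is homogeneous up to an error of order $\sqrt\lambda$, where $\lambda$ is the weight decay, this bounds every layer by the complexity of the best linear predictor. For targets that are linear in the input features, every such point then has population error $\widetilde{\mathcal O}(\lambda+1/N)$ on $N$ samples, independently of the dimension, the widths, and the initialization. For analytic activations, gradient descent (GD) converges to such a point from almost every initialization, even among those that already memorize the data. Perturbed GD attains the same bound in polynomial time. We deduce grokking, universal consistency, and a sample complexity for low-rank targets that no kernel method attains. Stable memorization returns if either the wide stream or approximate homogeneity is dropped.
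\end{abstract}

\tableofcontents

\section{Introduction}

An overparameterized network can fit its training set in many ways that fail on new data \cite{zhang}, and gradient methods reach such solutions from adversarial initializations \cite{liu}. Explicit regularization often repairs the damage. The best known instance is grokking, in which a network trained with weight decay first memorizes and generalizes only much later \cite{power}.

Several theories describe this late phase. Homogeneous networks approach stationary points of a norm minimization problem \cite{lyu}, and smooth models follow the gradient flow of the norm along the interpolation manifold \cite{boursier,kim}. These results leave open whether the endpoint generalizes. End-to-end grokking has been proved for ridge regression \cite{xu}, and generalization has been derived from stationarity for two-layer classifiers on univariate or nearly orthogonal inputs \cite{safran,frei}.

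For deep residual networks, Wang, Kevrekidis and Belkin \cite{wkb} proposed a general mechanism: when the blocks are approximately homogeneous, weight decay contracts the variation of each layer between data points. Their conclusion is conditional. It assumes that the global minimizers separate the initialization from the origin and that the trajectory stays near them for long enough. Its remainder terms also involve suprema over a ball that contains the initialization. This leaves a basic question:
\begin{center}
\emph{Does weight decay force a deep network to generalize, wherever training starts?}
\end{center}

Landscape theory is the natural source of guarantees that ignore the initialization. With one residual block, local minima have loss no larger than that of the best linear predictor \cite{shamir,kawaguchi}. Yun, Sra and Jadbabaie \cite{yun} extended this to several blocks, provided that the last representation has full rank and the blocks leave a direction of the stream unread. These theorems bound the loss being minimized, so a memorizing network satisfies them trivially. Norm-based generalization bounds \cite{neyshabur,yun} supply the other half, but they assume that every layer is small. That is automatic at a global minimizer of the regularized objective, whose bias is studied in \cite{boix}, whereas regularization can create new local minima \cite{shamir}. Hence a second question:
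\begin{center}
\emph{What controls the size of each layer at a point that is only locally optimal?}
\end{center}

We answer both questions for residual networks with a trainable embedding and a wide stream. All layers are trained, the widths are finite, and no linearization is used. We call local minimizers and second-order stationary points of the regularized objective \emph{stable}. The contributions are as follows.
\begin{itemize}
\item On the optimization side, we determine the layerwise structure of stable points.
\begin{itemize}
\item The weights that read from the stream up to any depth are dominated, in the semidefinite order, by those that have written to it (Theorem~\ref{thm:balance}).
\item Under approximate homogeneity, every layer is therefore bounded in terms of the value of a convex linear regression problem (Theorem~\ref{thm:norm}). Perturbed GD reaches these bounds from every initialization in polynomial time (Theorem~\ref{thm:time}).
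\end{itemize}
\item On the generalization side, we bound the error of all stable points at once.
\begin{itemize}
\item For linear targets the population error is $\widetilde{\mathcal O}(\lambda+1/N)$, so GD generalizes from almost every initialization (Theorem~\ref{thm:main}). Memorizing initializations grok (Corollary~\ref{cor:grok}).
\item The same argument gives universal consistency (Corollary~\ref{cor:consistent}) and a separation from kernel methods (Theorem~\ref{thm:lowrank}). With a ReLU before the readout, every valley of the objective contains a network that learns a Barron target at a dimension-free rate (Theorem~\ref{thm:barron}).
\end{itemize}
\item Neither the wide stream nor approximate homogeneity can be dropped (Proposition~\ref{prop:necessary}).
\end{itemize}

\paragraph{Notations.} The symbol $\|\cdot\|$ is the Euclidean norm of a vector and the Frobenius norm of a matrix. The operator and nuclear norms are $\|\cdot\|_\op$ and $\|\cdot\|_*$, and $\preceq$ is the semidefinite order. We write $x^{(j)}$ for a coordinate of $x$, $e_j$ for a standard basis vector, and $\aconv$ for the closed absolutely convex hull. The notation $\widetilde{\mathcal O}$ hides logarithms, and $N\ge2$ throughout.

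\section{Optimization Theory}

This section describes the points at which GD can stop. We define them in Section~\ref{sec:prelim}, prove the layerwise inequality in Section~\ref{sec:balance}, turn it into norm bounds in Section~\ref{sec:norm}, and bound the running time in Section~\ref{sec:time}.

The network maps $x\in\RR^d$, which may be a vector of fixed features, to $\RR^n$:
\begin{align}
u_0&=A_0x,\notag\\
u_\ell&=u_{\ell-1}+\gamma A_\ell\,\sigma(z_\ell),\qquad z_\ell=B_\ell u_{\ell-1}+b_\ell,\qquad \ell=1,\dots,L,\label{eq:net}\\
f(\theta;x)&=B_{L+1}u_L.\notag
\end{align}
The stream $u_\ell$ has dimension $D$, each block has $m$ units, $\sigma$ acts coordinatewise, and $\gamma>0$ is a fixed branch scale, such as $1$ or $1/L$. We call $A_0,\dots,A_L$ the \emph{writers} and $B_1,\dots,B_{L+1}$ the \emph{readers}, and abbreviate the readout as $W=B_{L+1}$. The parameter $\theta$ collects all matrices and biases. Unlike in \cite{wkb}, the input enters the stream through a trainable embedding $A_0$. Since
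\begin{equation}\label{eq:products}
B_ku_{k-1}=B_kA_0x+\gamma\sum_{1\le\ell<k}B_kA_\ell\,\sigma(z_\ell),
\end{equation}
the function depends only on the biases and on the products $B_kA_\ell$ with $\ell<k$.

A sample consists of an input $x_i$, a measurement vector $c_i\in\RR^n$, and a label $y_i\in\RR$. Ordinary \emph{scalar regression} is the case $n=1$, $c_i=1$. For $\lambda>0$, set
\[
\cL(\theta)=\frac1{2N}\sum_{i=1}^N\bigl(y_i-\ip{c_i}{f(\theta;x_i)}\bigr)^2,\qquad
\cLwd(\theta)=\cL(\theta)+\frac\lambda2\|\theta\|^2 .
\]
GD is the iteration $\theta^{k+1}=\theta^k-\eta\nabla\cLwd(\theta^k)$. We also put $\nu^2=\frac1N\sum_i\|c_i\|^2$.

\subsection{Preliminaries on stable points and GD convergence}\label{sec:prelim}

\begin{definition}[Stable point]
A parameter $\theta$ is stable if $\cLwd(\theta')\ge\cLwd(\theta)-o(\|\theta'-\theta\|^2)$ as $\theta'\to\theta$.
\end{definition}

Every local minimizer is stable, also for nonsmooth activations such as ReLU. For a $C^2$ objective, stability means that the gradient vanishes and the Hessian is positive semidefinite.

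Fix a level $\Lambda>0$. Let $\mathsf L$ bound $\|\nabla\cLwd\|$ and $\|\nabla^2\cLwd\|_\op$ on the ball of radius $\sqrt{2\Lambda/\lambda}+1$ about the origin. We call a learning rate \emph{admissible for $\Lambda$} if $0<\eta<1/\mathsf L$. The next statement combines standard results \cite{absil,lee,panageas}.

\begin{proposition}\label{prop:gd}
Let $\sigma$ be real-analytic and let $\eta$ be admissible for $\Lambda$. For every data set and Lebesgue-almost every $\theta^0$ with $\cLwd(\theta^0)\le\Lambda$, GD converges to a stable point.
\end{proposition}

The level $\Lambda$ is arbitrary, and it will not enter the error bounds for the limit.

\subsection{Layerwise balance of the residual stream}\label{sec:balance}

\begin{assumption}[Wide stream]\label{as:wide}
$D>n+L\min\{m,N\}$.
\end{assumption}

For scalar outputs it suffices that $D>LN+1$, whatever the block width, or that $D>Lm+1$, whatever the sample size. The width is used only through the following lemma.

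\begin{lemma}[Unused direction]\label{lem:unused}
Under Assumption~\ref{as:wide}, every stable point has an unused direction, that is, a unit vector $e\in\RR^D$ with $B_ke=0$ for every reader and $A_\ell^\top e=0$ for every writer.
\end{lemma}

\begin{theorem}[Layerwise balance]\label{thm:balance}
Under Assumption~\ref{as:wide}, for every activation, every data set and every $\lambda>0$, each stable point satisfies
\begin{equation}\label{eq:balance}
\sum_{\ell=1}^{k}B_\ell^\top B_\ell\ \preceq\ \sum_{\ell=0}^{k-1}A_\ell A_\ell^\top,\qquad k=1,\dots,L+1,
\end{equation}
with equality for $k=L+1$.
\end{theorem}

The equality is a familiar consequence of a symmetry of the network; compare \cite{du}. It involves only totals, so it allows one block to be enormous while the readout is small. The inequalities for $k\le L$ rule this out, and they are a second-order effect. If the first $k$ blocks read more from some direction than has been written to it, then the early part of that direction can be copied into the unused one, and the early readers can divide their weight between the two copies. The function does not change, and the norm decreases. The argument does not depend on the loss.

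\subsection{Layerwise norm bounds from approximate homogeneity}\label{sec:norm}

Let $\cL_{\rm lin}(M)$ be the training loss of the linear map $x\mapsto Mx$, and define
\[
t_\lambda=\min_{M\in\RR^{n\times d}}\Bigl\{\|M\|_*+\frac{\cL_{\rm lin}(M)}\lambda\Bigr\}.
\]
If a matrix $M^*$ fits the labels, then $t_\lambda\le\|M^*\|_*$ for every $\lambda$. The unused direction controls the readout by the rank-deficiency argument of low-rank optimization \cite{burer,bmp,haeffele}.

\begin{lemma}[Readout bound]\label{lem:readout}
Under Assumption~\ref{as:wide}, every stable point satisfies $\cL(\theta)+\lambda\|W\|^2\le\lambda t_\lambda$.
\end{lemma}

To pass from the readout to the blocks, we must compare the two matrices of one block. Following \cite{wkb}, we measure the failure of homogeneity by the residual in Euler's equation.

\begin{assumption}[Approximate homogeneity]\label{as:ah}
The activation is Lipschitz, $\sigma(0)=0$, and the following constants are finite, where $\mathrm{TV}$ denotes total variation:
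\[
C_\sigma=|\sigma'(-\infty)|+\mathrm{TV}(\sigma'),\qquad
\eah=\sqrt m\ \operatorname*{ess\,sup}_{z\in\RR}|z\sigma'(z)-\sigma(z)|.
\]
\end{assumption}

This holds for ReLU, with $\eah=0$, and for GELU, SiLU, tanh and centered softplus. Replacing $\sigma(z)$ by the sharper $\sigma(\beta z)/\beta$ keeps $C_\sigma$ and divides $\eah$ by $\beta$.

Let $\Theta_T$ be the set of parameters for which $\|W\|^2$, every $\|A_\ell\|^2$, and every $\|B_\ell\|^2+\|b_\ell\|^2$ are at most $T$.

\begin{theorem}[Layerwise norm bounds]\label{thm:norm}
Suppose Assumption~\ref{as:wide} holds and $t\ge\max\{1,t_\lambda\}$. Every stable point satisfies $\cL(\theta)\le\lambda t_\lambda$ and lies in $\Theta_T$, where $T$ is as follows.
\begin{enumerate}
\item[(a)] If $\sigma$ is positively homogeneous of degree $s\ge1$, then $T=s^Lt$. In particular, $T=t$ for ReLU.
\item[(b)] If Assumption~\ref{as:ah} holds and
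\begin{equation}\label{eq:small}
\nu\gamma L\,(1+2\gamma C_\sigma t)^L\,\eah\le\sqrt{\lambda/t},
\end{equation}
then $T=2t$.
\item[(c)] Under Assumption~\ref{as:ah} alone, $T=C\,(t+\nu\gamma\eah/\sqrt\lambda)^{a}$, where $a\ge1$ depends only on $L$, and $C$ only on $L$ and $\gamma C_\sigma$.
\end{enumerate}
\end{theorem}

In cases (a) and (b), with linear labels, the bound does not deteriorate as $\lambda\to0$, where the network interpolates. Both cases contain analytic activations, to which Proposition~\ref{prop:gd} applies: $\sigma(z)=z^2$ in (a), and sufficiently sharp GELU, SiLU or softplus in (b).

\subsection{Polynomial time from every initialization}\label{sec:time}

The preceding arguments tolerate approximate stationarity. They therefore apply to the perturbed GD of Jin et al.\ \cite{jin}, which occasionally adds a small random vector when the gradient is small.

\begin{theorem}\label{thm:time}
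Consider scalar regression with $\|x_i\|,|y_i|\le1$, $\lambda\le1$ and $D>Lm+1$. Suppose Assumption~\ref{as:ah} holds and the first three derivatives of $\sigma$ are bounded by $S$. Let $t\ge t_\lambda+1$, and let $T$ be given by case (b) or (c) of Theorem~\ref{thm:norm}. From every $\theta^0$, with probability at least $1-\delta$, suitably tuned perturbed GD outputs a network that has $\cL\le\lambda t$ and computes the same function as a point of $\Theta_T$. For fixed $L$ and $\gamma$, the number of steps is polynomial in $\|\theta^0\|$, $1/\lambda$, $\dim\theta$, $S$ and $\log(1/\delta)$.
\end{theorem}

\section{Generalization Theory}

We now bound the population error
\[
\cE(\theta)=\EE_{x\sim\pi}\|f(\theta;x)-g(x)\|^2,
\]
where $\pi$ is the input distribution and $g$ is the target. Section~\ref{sec:main} contains the main bound and Section~\ref{sec:beyond} its extensions. Sections~\ref{sec:nec} and~\ref{sec:grok} treat the necessity of the assumptions and grokking.

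\subsection{Population error of stable points}\label{sec:main}

With $T$ from Theorem~\ref{thm:norm}, put
\[
\Gamma=T\,(1+5\gamma C_\sigma T)^L .
\]
For an activation of degree $s>1$, the preactivations on $\Theta_T\times\{\|x\|\le1\}$ lie in an interval that does not depend on $d,D,m$. In that case $C_\sigma$ refers to the affine continuation of $\sigma$ outside this interval.

\begin{theorem}[Every stable point generalizes]\label{thm:main}
Consider scalar regression with $x_i$ drawn i.i.d.\ from any distribution $\pi$ on the unit ball. Let $y_i=g(x_i)=\ip{w^*}{x_i}$ and $t\ge\max\{1,\|w^*\|\}$. Suppose Assumption~\ref{as:wide} and one of the cases of Theorem~\ref{thm:norm} hold. With probability at least $1-\delta$, every stable point satisfies
\begin{equation}\label{eq:main}
\cE(\theta)\le C\Bigl(\lambda t+\Gamma^2\,\frac{\log^3N+\log(1/\delta)}N\Bigr),
\end{equation}
where $C$ is an absolute constant. If $\sigma$ is also analytic, then on the same event GD with an admissible learning rate converges, from almost every initialization, to a network satisfying \eqref{eq:main}.
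\end{theorem}

In cases (a) and (b), $\Gamma$ does not depend on $\lambda,d,D,m$ or the initialization. For ReLU with $\gamma=1/L$ we have $\Gamma\le te^{5t}$, which is also independent of the depth. The order $1/N$ cannot be improved. Indeed, if $\pi$ is uniform on $2N$ basis vectors and $w^*$ has random entries $\pm t/\sqrt{2N}$, every estimator has expected error at least $t^2/(4N)$.

The theorem does not work by switching the blocks off. If $\sigma$ is $C^2$, a point whose blocks vanish and which computes $x\mapsto Mx$ is unstable as soon as $\gamma|\sigma'(0)|\,\|M\|_\op>1$. On the other hand, the restriction to linear comparators is inherent in \eqref{eq:net}, because the origin is stable when the labels have no linear correlation with the inputs. Both facts are checked in Appendix~\ref{app:scope}.

Theorem~\ref{thm:norm} also controls the layerwise prediction variation of \cite{wkb}, with no sampling assumption. Under Assumption~\ref{as:ah}, the contribution $f_\ell=\gamma WA_\ell\sigma(z_\ell)$ of block $\ell$ has Lipschitz constant at most $\gamma C_\sigma T^2(1+\gamma C_\sigma T)^{\ell-1}$ in $x$. Hence, for any partition into cells $\Omega_i\ni x_i$, every stable point satisfies
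\[
V_\ell:=\sum_i\int_{\Omega_i}\|f_\ell(x)-f_\ell(x_i)\|^2\,d\pi
\le\gamma^2C_\sigma^2T^4(1+\gamma C_\sigma T)^{2\ell-2}\sum_i\int_{\Omega_i}\|x-x_i\|^2\,d\pi .
\]
No residence time or function of the initialization appears.

\subsection{Nonlinear targets and feature learning}\label{sec:beyond}

\subsubsection{Universal consistency}

Fixed input features remove the restriction to linear, noiseless labels. Let $(\xi_i,y_i)$ be i.i.d.\ with $|y_i|\le1$, and let $g(\xi)=\EE[y\mid\xi]$. Let $\phi_1,\phi_2,\dots$ satisfy $\sum_j\phi_j^2\le1$ and have dense span in $L^2$ of the law of $\xi$. On a compact subset of Euclidean space, suitably weighted monomials have these properties for every law. The network receives $x=(\phi_1(\xi),\dots,\phi_{d_N}(\xi))$, where $d_N\to\infty$.

\begin{corollary}\label{cor:consistent}
Fix $L,m,\gamma$ and an activation satisfying Assumption~\ref{as:ah}, and let $D>Lm+1$. There is $a_L>0$, depending only on $L$, such that whenever $N^{-a_L}\le\lambda_N\to0$, the supremum of $\cE(\theta)$ over all stable points tends to zero in probability.
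\end{corollary}

This covers the standard GELU, SiLU and tanh. GD is run to convergence, and its initialization may depend on the data and be arbitrarily large.

\subsubsection{Separation from kernel methods}

The nuclear norm in $t_\lambda$ reflects feature learning by the embedding, and it improves the sample complexity.

\begin{theorem}\label{thm:lowrank}
Let the $x_i\in\RR^d$ and $c_i\in\RR^n$ be independent standard Gaussian vectors, with $N\ge d$. Let $g(x)=M^*x$, $y_i=\ip{c_i}{g(x_i)}$ and $t\ge\max\{1,\|M^*\|_*\}$. Suppose Assumptions~\ref{as:wide} and~\ref{as:ah} hold, and \eqref{eq:small} holds with $2\sqrt n$ in place of $\nu$. With probability at least $1-\delta-e^{-N/2}$, every stable point satisfies
\[
\cE(\theta)\le C\Bigl(\lambda+\frac{n+d+\log N}{\delta^2N}\Bigr)^{1/3},
\]
where $C$ depends only on $t$, $L$ and $\gamma C_\sigma$.
\end{theorem}

Thus a sample size of order $n+d$ suffices, while a kernel method on the pairs $(c,x)$ needs order $nd$. This follows from the usual dimension argument \cite{kamath}. The kernel predictor lies in an $N$-dimensional space chosen without the labels, and the $nd$ rank-one targets $c^{(j)}x^{(k)}$ are orthonormal. By Bessel's inequality, its average error over these targets is at least $1-N/(nd)$. This applies in particular to the tangent kernel of \eqref{eq:net} at a random initialization.

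\subsubsection{Barron targets}

Pre-activation residual networks apply the activation once more before the readout \cite{he}. With this change, the comparators become all two-layer networks on the raw input.

\begin{theorem}\label{thm:barron}
Consider scalar regression with $\sigma=\mathrm{ReLU}$, output $f=W\sigma(u_L)$, and $D>N(Lm+1)+2L+2$. Let the $x_i$ be i.i.d.\ in the unit ball, and let $y_i=g(x_i)$ with $g(x)=\int\sigma(\ip wx)\,d\mu(w)$. Here $\mu$ is a signed measure on the unit sphere of total variation at most $t$, and $t\ge1$. With probability at least $1-\delta$, for every $\lambda>0$, every minimizer of $\cLwd$ over a connected component of a sublevel set lies in $\Theta_t$. It also satisfies \eqref{eq:main} with $T=t$ and with $(L+1)\Gamma^2$ in place of $\Gamma^2$.
\end{theorem}

Consequently, every network is joined to one that generalizes by a path on which $\cLwd$ never exceeds its initial value. This is a statement about the landscape. It does not assert that GD follows such a path.

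\subsection{Necessity of the assumptions: stable memorization}\label{sec:nec}

\begin{proposition}\label{prop:necessary}
Consider scalar regression with i.i.d.\ inputs uniform on the unit disc, $y_i=g(x_i)=x_i^{(2)}$, and $L=\gamma=1$. With probability tending to one as $N\to\infty$, the following statements hold.
\begin{enumerate}
\item \textbf{Narrow stream.} Let $\sigma=\mathrm{ReLU}$, $m=N$ and $D=1$. For all sufficiently small $\lambda$ there is a local minimizer of $\cLwd$ with $\cE\ge1/8$, whose training loss tends to zero with $\lambda$.
\item \textbf{No homogeneity.} Let $\sigma=\sin$, $m=1$ and $D\ge3$. For every $\lambda$ below an absolute constant, there is a nonempty open set of initializations from which GD, with an admissible learning rate, satisfies $\cL(\theta^k)<\lambda$ and $\cE(\theta^k)\ge1/500$ for all $k$.
\end{enumerate}
\end{proposition}

In the second example, Theorem~\ref{thm:balance} and Lemma~\ref{lem:readout} both hold. What fails is the comparison between the two matrices of the block, which is the role of approximate homogeneity.

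\subsection{Sufficient condition for delayed generalization: grokking}\label{sec:grok}

Fix $R>0$. Let $\mathsf G$ be a Lipschitz constant of $\theta\mapsto f(\theta;x)$ on $\{\|\theta\|\le R\}$, uniform over $\|x\|\le1$. Under Assumption~\ref{as:ah}, it can be chosen to depend only on $R$, $L$ and $\gamma C_\sigma$.

\begin{corollary}[Grokking from memorizing initializations]\label{cor:grok}
In the setting of Theorem~\ref{thm:main}, let $\sigma$ be analytic and let $\eta$ be admissible for $\Lambda=\lambda R^2/2$. With probability at least $1-\delta$, almost every $\theta^0$ with $\cLwd(\theta^0)\le\Lambda$ has the following properties:
\begin{enumerate}
\item $\cL(\theta^k)\le\lambda R^2/2$ for all $k$;
\item $\cE(\theta^k)\ge\cE(\theta^0)/4$ for all $k\le\cE(\theta^0)/(4\mathsf G^2R^2\eta\lambda)$;
\item $\theta^k$ converges, and its limit satisfies \eqref{eq:main}.
\end{enumerate}
\end{corollary}

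These initializations include a neighbourhood of every interpolating network of norm less than $R$, however large its population error. The training loss is small throughout, and the population error stays large for at least order $1/(\eta\lambda)$ steps. The final bound does not depend on $R$.

\section{Discussions}

Two properties of the architecture together make weight decay select networks that generalize. A wide stream ties each writer to the layers after it, and approximate homogeneity ties each reader to the writer of its own block. A bound on the readout then travels backward through the whole network.

The results have several limits. The stream is wider than in most practical models, and normalization of the stream before a block is not covered. For $\gamma=1$ the constants grow at least exponentially with depth. For a fixed nonhomogeneous activation, the bound is useful only when $\lambda$ is not too small relative to $N$. For exact ReLU we describe stable points and do not prove that a subgradient method reaches them. Finally, the upper bound on the running time needs perturbations; for plain GD we prove only convergence and a lower bound on the delay.

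\clearpage
\appendix
\section*{Appendix}
\section{Optimization}

We use stability along curves. If $\theta$ is stable and $\|\theta(\tau)-\theta\|=\mathcal O(\tau)$ as $\tau\downarrow0$, then $\cLwd(\theta(\tau))\ge\cLwd(\theta)-o(\tau^2)$.

\subsection{Convergence of GD}

\begin{proof}[Proof of Proposition~\ref{prop:gd}]
If $\cLwd(\theta)\le\Lambda$, then $\|\theta\|\le\sqrt{2\Lambda/\lambda}$ and the GD step has length less than one. Taylor's formula gives
\begin{equation}\label{eq:descent}
\cLwd\bigl(\theta-\tau\nabla\cLwd(\theta)\bigr)\le\cLwd(\theta)-\frac\tau2\|\nabla\cLwd(\theta)\|^2,\qquad0\le\tau\le\eta .
\end{equation}
The iterates are therefore bounded and satisfy the strong descent conditions of \cite{absil}. For an analytic objective, such a sequence converges \cite[Theorem~3.2]{absil}. By \eqref{eq:descent}, its limit is stationary.

The rest follows \cite{lee,panageas}. Since $\eta\mathsf L<1$, the GD map is a local diffeomorphism on the open ball used to define $\mathsf L$. At a stationary point that is not stable, its derivative has an eigenvalue larger than one. By the center-stable manifold theorem, this point has an open neighbourhood in which the points whose forward orbits never leave form a null set. Countably many such neighbourhoods cover all these stationary points. A trajectory converging to one of them eventually enters one of the corresponding null sets. Preimages of null sets under a local diffeomorphism are null, which completes the proof.
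\end{proof}

\subsection{Layerwise balance}

\begin{proof}[Proof of Lemma~\ref{lem:unused}]
Fix $k\le L$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the vectors $u_{k-1}(x_i)$, $i\le N$. Replacing $B_k$ by $B_k(I-\tau\Pi)$ changes no training output, and it lowers $\|\theta\|^2$ by $(2\tau-\tau^2)\|B_k\Pi\|^2$. Stability forces $B_k\Pi=0$, so $\operatorname{rank}B_k\le\min\{m,N\}$. Also $\operatorname{rank}W\le n$. By Assumption~\ref{as:wide}, some unit vector $e$ lies in the kernel of every reader.

Replacing $A_\ell$ by $(I-\tau ee^\top)A_\ell$ now preserves every product $B_kA_\ell$, and it lowers $\|\theta\|^2$ by $(2\tau-\tau^2)\|A_\ell^\top e\|^2$. Hence $A_\ell^\top e=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balance}]
Write $P_k=\sum_{\ell<k}A_\ell A_\ell^\top-\sum_{j\le k}B_j^\top B_j$.

\textbf{Step 1: the equality.} For a symmetric matrix $Q$, replace every $A_\ell$ by $\exp(\tau Q)A_\ell$ and every $B_j$ by $B_j\exp(-\tau Q)$. The function is unchanged, and $\|\theta\|^2$ has derivative $2\operatorname{tr}(QP_{L+1})$ at $\tau=0$. This must vanish for all $Q$, so $P_{L+1}=0$.

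\textbf{Step 2: the inequalities.} Fix $k\le L$, an unused direction $e$, and a unit vector $v\perp e$. Set
\begin{equation}\label{eq:split}
A_\ell(\tau)=(I+\tau ev^\top)A_\ell\quad(\ell<k),\qquad
B_j(\tau)=B_j(I+\tau ve^\top-\tau^2vv^\top)\quad(j\le k),
\end{equation}
and keep all other parameters. We check the products in \eqref{eq:products}, using $B_je=0$ and $e^\top A_\ell=0$.
\begin{itemize}
\item If $\ell<j\le k$, the product is $B_j(I+\tau ve^\top+\tau ev^\top)A_\ell=B_jA_\ell$.
\item If $\ell<k<j$, it is $B_j(I+\tau ev^\top)A_\ell=B_jA_\ell$.
\item If $k\le\ell<j$, neither factor has changed.
\end{itemize}
The products with $j\le k\le\ell$ may change, but the network does not use them. The function is therefore constant along \eqref{eq:split}. The norms of the modified matrices are
\begin{align*}
\|A_\ell(\tau)\|^2&=\|A_\ell\|^2+\tau^2\|A_\ell^\top v\|^2,\\
\|B_j(\tau)\|^2&=\|B_j\|^2+\bigl(\tau^2+(1-\tau^2)^2-1\bigr)\|B_jv\|^2 .
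\end{align*}
Hence
\begin{equation}\label{eq:second}
\cLwd(\theta(\tau))-\cLwd(\theta)=\frac\lambda2\,\tau^2\,v^\top P_kv+\mathcal O(\tau^4).
\end{equation}
Stability gives $v^\top P_kv\ge0$ for all $v\perp e$. Since $P_ke=0$, we conclude that $P_k\succeq0$.
\end{proof}

\subsection{Layerwise norm bounds}

\begin{proof}[Proof of Lemma~\ref{lem:readout}]
Let $f_i=f(\theta;x_i)$, $r_i=y_i-\ip{c_i}{f_i}$ and $G=\frac1N\sum_ir_ic_ix_i^\top$. Take unit vectors $w\in\RR^d$ and $o\in\RR^n$, and an unused direction $e$. Replace $A_0$ by $A_0+\tau ew^\top$ and $W$ by $W+\tau oe^\top$. The only product that changes is $WA_0$, which gains $\tau^2ow^\top$. The objective changes by $\tau^2(\lambda-o^\top Gw)+\mathcal O(\tau^4)$, so $\|G\|_\op\le\lambda$.

Replacing $W$ by $(1\pm\tau)W$ gives $\frac1N\sum_ir_i\ip{c_i}{f_i}=\lambda\|W\|^2$. By convexity of the squared loss, every $M$ satisfies
\[
\cL_{\rm lin}(M)\ge\cL(\theta)-\frac1N\sum_ir_i\ip{c_i}{Mx_i-f_i}
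=\cL(\theta)-\ip GM+\lambda\|W\|^2 .
\]
Use $\ip GM\le\lambda\|M\|_*$ and minimize over $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
The loss bound is part of Lemma~\ref{lem:readout}. Define
\[
\Delta_\ell=\|B_\ell\|^2+\|b_\ell\|^2-\|A_\ell\|^2\quad(1\le\ell\le L),\qquad
S_k=\|W\|^2+\sum_{\ell=k+1}^L\Delta_\ell\quad(0\le k\le L).
\]
With $P_0=0$, Theorem~\ref{thm:balance} gives $\operatorname{tr}P_{L+1}-\operatorname{tr}P_k\le0$, that is, $\sum_{\ell=k}^L\|A_\ell\|^2\le\sum_{j=k+1}^{L+1}\|B_j\|^2$. Therefore
\begin{equation}\label{eq:chain}
\|A_k\|^2\le S_k\quad(0\le k\le L),\qquad
\|B_k\|^2+\|b_k\|^2=\|A_k\|^2+\Delta_k\le S_{k-1}\quad(1\le k\le L).
\end{equation}
Since $S_L=\|W\|^2\le t$, it remains to bound the increments $\Delta_k$.

\textbf{Case (a).} Multiplying $(B_k,b_k)$ by $e^{-\tau}$ and $A_k$ by $e^{s\tau}$ preserves the function for every real $\tau$. Hence $\Delta_k=(s-1)\|A_k\|^2$. By \eqref{eq:chain}, $S_{k-1}\le sS_k$, so every $S_k$ is at most $s^Lt$.

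\textbf{Cases (b) and (c).} Use the same curve with $s=1$ and $\tau\ge0$. For almost every $\tau$, the derivative of $e^\tau\sigma(e^{-\tau}z)$ is $e^\tau(\sigma(z')-z'\sigma'(z'))$ with $z'=e^{-\tau}z$. Thus $u_k$ moves by at most $\gamma\|A_k\|\eah(e^\tau-1)$. Since $\sigma$ is $C_\sigma$-Lipschitz, the output moves by at most $\|W\|J_k$ times this amount, where
\[
J_k=\prod_{\ell=k+1}^L\bigl(1+\gamma C_\sigma\|A_\ell\|\,\|B_\ell\|\bigr).
\]
By the Cauchy--Schwarz inequality,
\[
\cLwd(\theta(\tau))-\cLwd(\theta)\le\tau\Bigl(\nu\sqrt{2\cL}\,\|W\|\,J_k\,\gamma\|A_k\|\eah-\lambda\Delta_k\Bigr)+\mathcal O(\tau^2).
\]
The bound $\cL+\lambda\|W\|^2\le\lambda t$ implies $\sqrt{2\cL}\,\|W\|\le t\sqrt{\lambda/2}$. Stability therefore gives
\begin{equation}\label{eq:euler}
\Delta_k\le\kappa\,t\,J_k\|A_k\|,\qquad\kappa=\frac{\nu\gamma\eah}{\sqrt{2\lambda}} .
\end{equation}
Define
\[
T_L=t,\qquad T_{k-1}=T_k+\kappa t\sqrt{T_k}\,(1+\gamma C_\sigma T_k)^L .
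\]
Suppose $S_\ell\le T_\ell$ for all $\ell\ge k$. Then \eqref{eq:chain} gives $\|A_k\|\le\sqrt{T_k}$ and $J_k\le(1+\gamma C_\sigma T_k)^L$, so \eqref{eq:euler} gives $S_{k-1}\le T_{k-1}$. By backward induction, $\theta\in\Theta_{T_0}$.

Under \eqref{eq:small}, the increment $T_{k-1}-T_k$ is at most $t/L$ as long as $T_k\le2t$. Hence $T_0\le2t$, which proves (b). In general, $1\le t\le T_k$ implies $T_{k-1}+\kappa\le C(T_k+\kappa)^{L+3}$. Iterating this $L$ times proves (c).
\end{proof}

\subsection{Running time}

\begin{lemma}\label{lem:robust}
Let $\sigma$ be $C^2$ and satisfy Assumption~\ref{as:ah}, and let $t\ge t_\lambda+1$ and $R\ge1$. Suppose $\|\theta\|\le R$, $\theta$ has an unused direction, and
\[
\|\nabla\cLwd(\theta)\|\le\lambda\zeta,\qquad\nabla^2\cLwd(\theta)\succeq-\lambda\zeta I,\qquad
\zeta\bigl(t_\lambda+(L+5)R^2\sqrt D\bigr)\le1 .
\]
Then $\cL(\theta)\le\lambda t$ and $\theta\in\Theta_{T_0}$, with $T_0$ as in the preceding proof.
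\end{lemma}

\begin{proof}
Along any smooth curve through $\theta$, the first derivative of $\cLwd$ is at most $\lambda\zeta\|\dot\theta\|$ in absolute value. The second derivative is at least $-\lambda\zeta(\|\dot\theta\|^2+\|\ddot\theta\|)$. We apply this to the curves used above.

The curves of Lemma~\ref{lem:readout} give $\|G\|_\op\le\lambda(1+\zeta)$ and
\[
\cL+\lambda\|W\|^2\le\lambda(t_\lambda+\zeta t_\lambda+\zeta R)\le\lambda t .
\]
Step~1 of Theorem~\ref{thm:balance}, with $Q=I$, gives $|\operatorname{tr}P_{L+1}|\le\zeta R$. Along \eqref{eq:split},
\[
\|\dot\theta\|^2=\sum_{\ell<k}\|A_\ell^\top v\|^2+\sum_{j\le k}\|B_jv\|^2,\qquad
\|\ddot\theta\|^2=4\sum_{j\le k}\|B_jv\|^2 .
\]
Using \eqref{eq:second} and summing over an orthonormal basis of $e^\perp$, we get $\operatorname{tr}P_k\ge-\zeta(R^2+2R\sqrt D)$. Hence $\|A_k\|^2\le S_k+4\zeta R^2\sqrt D$. Finally, \eqref{eq:euler} holds with an additional term $\zeta R$.

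Put $S_k'=S_k+4\zeta R^2\sqrt D+k\zeta R$. Then \eqref{eq:chain} holds with $S'$ in place of $S$. Moreover $S_L'\le t$ and $S'_{k-1}-S'_k\le\kappa tJ_k\|A_k\|$. The backward induction applies unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
We use Theorem~3 of \cite{jin}. Let $F\ge0$ have an $\mathsf L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and let $\varepsilon\le\mathsf L^2/\rho$. With probability at least $1-\delta$, perturbed GD outputs a point with $\|\nabla F\|\le\varepsilon$ and $\nabla^2F\succeq-\sqrt{\rho\varepsilon}\,I$. The number of steps is $\mathcal O(\mathsf L\bar F\varepsilon^{-2})$ times the fourth power of $\log(\dim\theta\cdot\mathsf L\bar F/(\varepsilon^2\delta))$, for any given $\bar F\ge F(\theta^0)$.

That algorithm perturbs only where $\|\nabla F\|\le\varepsilon$, and by at most $\varepsilon/\mathsf L$. Its other steps decrease $F$. It terminates before the next perturbation unless $F$ has fallen below its value prior to the last one. Thus $F\le F(\theta^0)+2\varepsilon^2/\mathsf L$ throughout the run.

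Let $R^2=2+2\cLwd(\theta^0)/\lambda$ and $F=\chi\cL+\frac\lambda2\|\theta\|^2$. Here $\chi$ is a smooth cutoff with values in $[0,1]$, equal to one for $\|\theta\|\le2R$ and to zero for $\|\theta\|\ge3R$. By the chain rule, $R$, $\mathsf L$ and $\rho$ are polynomially bounded in the stated quantities. If $2\varepsilon^2/\mathsf L\le\lambda$, all iterates satisfy $\|\theta\|\le R$. The run on $F$ is then also a run on $\cLwd$.

Let $\theta$ be the output. Since $D>Lm+1$, some unit vector $e$ lies in the kernel of every reader. The loss does not depend on the components $e^\top A_\ell$, so the gradient bound shows that their joint norm is at most $\varepsilon/\lambda$. Removing them gives a point $\theta'$ with the same function and an unused direction. It satisfies $\|\theta'\|\le R$ and
\[
\|\nabla\cLwd(\theta')\|\le\varepsilon+\mathsf L\varepsilon/\lambda,\qquad
\nabla^2\cLwd(\theta')\succeq-\bigl(\sqrt{\rho\varepsilon}+\rho\varepsilon/\lambda\bigr)I .
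\]
Since $t_\lambda\le1/(2\lambda)$, an inverse polynomial choice of $\varepsilon$ makes Lemma~\ref{lem:robust} applicable to $\theta'$.
\end{proof}

\section{Generalization}

\subsection{Complexity of networks with bounded layers}

We peel off one block at a time, as in \cite{neyshabur,yun}. An integral representation extends this argument to nonhomogeneous activations.

Fix $x_1,\dots,x_N$ and $T\ge1$. Put $X=\max_i\sqrt{1+\|x_i\|^2}$ and $q=1+5\gamma C_\sigma T$. For a class $\cH$ of scalar functions and independent standard Gaussians $\omega_i$, define
\[
K(\cH)=\max\Bigl\{\sup_{h\in\cH}\max_i|h(x_i)|,\ \frac1{\sqrt N}\EE\sup_{h\in\cH}\Bigl|\sum_i\omega_ih(x_i)\Bigr|\Bigr\}.
\]
This functional is subadditive, positively homogeneous, and unchanged by $\aconv$. If $0\in\cH$, the Sudakov--Fernique inequality, applied to both signs, gives
\begin{equation}\label{eq:contract}
K(\{h_+:h\in\cH\})\le2K(\cH).
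\end{equation}
With $\tilde u_\ell=(u_\ell,1)$, let
\[
\cH_\ell=\{\ip w{\tilde u_\ell(\cdot)}:\|w\|\le1,\ \theta\in\Theta_T\},\qquad
\cN_\ell=\{\sigma(\alpha h)/\alpha:\alpha>0,\ h\in\cH_{\ell-1}\}.
\]

\begin{lemma}\label{lem:complexity}
If $\sigma(0)=0$ and $C_\sigma<\infty$, then $K(\cH_\ell)\le\sqrt T\,q^\ell X$ and $K(\cN_\ell)\le5C_\sigma\sqrt T\,q^{\ell-1}X$.
\end{lemma}

\begin{proof}
The class $\cH_0$ consists of linear functions of $(x,1)$ of norm at most $\sqrt T$, so $K(\cH_0)\le\sqrt T X$.

Let $\psi_\beta(z)=(z-\beta)_+-(-\beta)_+$. Comparing derivatives and values at zero shows that
\[
\sigma(z)=\sigma'(-\infty)\,z+\int\psi_\beta(z)\,d\sigma'(\beta).
\]
Also $\psi_\beta(\alpha z)/\alpha=\psi_{\beta/\alpha}(z)$. Put $H=K(\cH_{\ell-1})$. For $|z|\le H$, we have $\psi_\beta(z)=0$ when $\beta\ge H$ and $\psi_\beta(z)=z$ when $\beta\le-H$. On the sample, therefore,
\[
\cN_\ell\subseteq C_\sigma\aconv\{\psi_\beta(h):|\beta|\le H,\ h\in\cH_{\ell-1}\}.
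\]
The constants in $[-H,H]$ form a class with $K\le H$. By \eqref{eq:contract}, $K(\cN_\ell)\le C_\sigma(2\cdot2H+H)=5C_\sigma H$.

Normalizing the rows of $(B_\ell,b_\ell)$ and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:atoms}
\ip p{\sigma(z_\ell)}\in\|p\|\sqrt T\,\aconv\cN_\ell\qquad\text{for all }p\in\RR^m .
\end{equation}
Hence $\cH_\ell\subseteq\cH_{\ell-1}+\gamma T\aconv\cN_\ell$, and $K(\cH_\ell)\le qK(\cH_{\ell-1})$.
\end{proof}

We combine this with Theorem~1 of \cite{srebro}, specialized to the squared loss. Suppose the labels and the functions in a class are bounded by $H$, and the class has Rademacher average at most $H/\sqrt N$ on every set of $N$ inputs. Let $\mathcal R(f)=\frac12\EE(f(x)-y)^2$. With probability at least $1-\delta$, every function in the class satisfies
\begin{equation}\label{eq:sst}
\mathcal R(f)\le\cL(f)+C\Bigl(\sqrt{\cL(f)\,\varepsilon_N}+\varepsilon_N\Bigr),\qquad
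\varepsilon_N=H^2\,\frac{\log^3N+\log(1/\delta)}N,
\end{equation}
with an absolute constant $C$. Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages. Scalar networks in $\Theta_T$ belong to $\sqrt T\,\cH_L$. For inputs in the unit ball and labels bounded by $\Gamma$, Lemma~\ref{lem:complexity} therefore allows $H=2\Gamma$.

\subsection{Population error and consistency}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $t_\lambda\le\|w^*\|\le t$ for every sample, and $|y|\le t\le\Gamma$. By Theorem~\ref{thm:norm}, every stable point lies in the deterministic set $\Theta_T$ and has $\cL\le\lambda t$. Since $\cE=2\mathcal R$, the bound \eqref{eq:sst} gives \eqref{eq:main}. The statement about GD follows from Proposition~\ref{prop:gd}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:consistent}]
For $\lambda\le1$, the comparator $M=0$ shows that we may take $t=1/\lambda$. Case (c) of Theorem~\ref{thm:norm} then gives $\Gamma\le C\lambda^{-a(L+1)}$, with $C$ independent of $N$. Choose $a_L=1/(4a(L+1))$ and $\delta=1/N$, so that $\varepsilon_N\to0$.

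Every stable point has $\cL\le\lambda_Nt_{\lambda_N}\le1/2$. Fix a finitely supported coefficient vector $w$. By \eqref{eq:sst}, with probability tending to one, all stable points satisfy
\[
\mathcal R(f(\theta;\cdot))\le\cL_{\rm lin}(w^\top)+\lambda_N\|w\|+o(1).
\]
By the law of large numbers, the right side tends to $\mathcal R(\sum_jw^{(j)}\phi_j)$. By density, this can be made arbitrarily close to $\mathcal R(g)$. Finally, $\cE(\theta)=2\bigl(\mathcal R(f(\theta;\cdot))-\mathcal R(g)\bigr)$.
\end{proof}

\subsection{Feature learning}

\begin{proof}[Proof of Theorem~\ref{thm:lowrank}]
A chi-square tail bound gives $\nu\le2\sqrt n$ with probability at least $1-e^{-N/2}$. On this event, every stable point lies in $\Theta_T$ with $T=2t$ and has $\cL\le\lambda t$. Below, $C$ depends only on $t$, $L$ and $\gamma C_\sigma$.

Let $Z_\theta(c,x)=\ip c{f(\theta;x)-M^*x}$. For $\theta\in\Theta_T$, write
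\[
f(\theta;x)-M^*x=(WA_0-M^*)x+\sum_{\ell=1}^L\gamma WA_\ell\,\sigma(z_\ell).
\]
The first matrix has nuclear norm at most $T+t$. Expanding over units as in \eqref{eq:atoms}, the $\ell$th summand lies in $\aconv\{o\,h:\|o\|=1,\ h\in\gamma T^{3/2}\cN_\ell\}$. Thus each of the $L+1$ terms lies in $\aconv\{o\,h:\|o\|=1,\ h\in\cH\}$ for a scalar class $\cH$. By Lemma~\ref{lem:complexity}, each such class has $K(\cH)\le CX$.

Let $\mathbf X$ be the matrix with columns $x_i$. We have $\|\tilde u_\ell\|\le C\|\tilde u_0\|$ and $\sum_i\|A_0x_i\|^2\le T\|\mathbf X\|_\op^2$. Hence every function in these classes satisfies $(\sum_ih(x_i)^2)^{1/2}\le C(\|\mathbf X\|_\op+\sqrt N)$. Conditionally on the inputs, Chevet's inequality \cite[Section~8.7]{vershynin} gives
\[
\EE\sup_{o,h}\sum_i\ip{c_i}o\,h(x_i)\le\sqrt n\,\sup_h\Bigl(\sum_ih(x_i)^2\Bigr)^{1/2}+\sqrt N\,K(\cH).
\]
Moreover $\EE\|\mathbf X\|_\op\le\sqrt N+\sqrt d\le2\sqrt N$ and $\EE X\le C\sqrt{d+\log N}$.

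Apply symmetrization and the contraction principle, and absorb the random signs into the $c_i$. This yields
\[
\EE\sup_{\theta\in\Theta_T}\Bigl|\|Z_\theta\|_{L^1}-\frac1N\sum_i|Z_\theta(c_i,x_i)|\Bigr|
\le\frac4N\,\EE\sup_{\theta\in\Theta_T}\Bigl|\sum_iZ_\theta(c_i,x_i)\Bigr|
\le C\sqrt{\frac{n+d+\log N}N}.
\]
By Markov's inequality, outside a further event of probability $\delta$, all stable points satisfy
\[
\|Z_\theta\|_{L^1}\le\sqrt{2\lambda t}+\frac C\delta\sqrt{\frac{n+d+\log N}N}.
\]
Finally, $\|f(\theta;x)-M^*x\|\le C(1+\|A_0x\|)+\|M^*x\|$, and $\EE\|Mx\|^4\le3\|M\|^4$ for every matrix $M$. Thus $\|Z_\theta\|_{L^4}\le C$. The claim follows from $\cE(\theta)=\|Z_\theta\|_{L^2}^2\le\|Z_\theta\|_{L^1}^{2/3}\|Z_\theta\|_{L^4}^{4/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barron}]
A sublevel set of $\cLwd$ is compact and semialgebraic. It therefore has finitely many connected components, which are compact and path-connected. In particular, a minimizer over a component is a local minimizer. Let $\theta$ be such a point.

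\textbf{Step 1: freeing a coordinate.} We use a Carath\'eodory argument, as is done for two-layer networks in \cite{wlp}. For $p\in\RR^D$, multiply row $j$ of every writer and column $j$ of every reader by $\sqrt{1+\tau p^{(j)}}$. With $\mathsf P=\operatorname{diag}(p)$, impose
\[
B_k\mathsf Pu_{k-1}(x_i)=0\quad(k\le L),\qquad W\mathsf P\sigma(u_L(x_i))=0
\]
for all $i$. Impose also $\operatorname{tr}(A_\ell^\top\mathsf PA_\ell)=0$ for every writer and $\operatorname{tr}(B_k\mathsf PB_k^\top)=0$ for every reader. These are $N(Lm+1)+2L+2$ homogeneous linear equations. They have a nonzero solution, which we normalize so that $\min_jp^{(j)}=-1$.

By induction over the blocks, all $z_k(x_i)$ and all training outputs are constant for $\tau\in[0,1]$. So is the norm of every matrix. The endpoint $\theta'$ thus minimizes $\cLwd$ over the same component, and it is stable. Some coordinate vector $e$ is an unused direction of $\theta'$.

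\textbf{Step 2: norm bounds at $\theta'$.} For $k\le L$, the curve \eqref{eq:split} preserves every $z_j$. It changes $u_L$ only in the coordinate $e$, which the readout ignores. Hence $P_k\succeq0$. The curve with $Q=I$ preserves the function because ReLU is homogeneous, so $\operatorname{tr}P_{L+1}=0$. Thus \eqref{eq:chain} holds. As in case (a), $\Delta_k=0$, and so $\theta'\in\Theta_{\|W\|^2}$.

For $\tau\ge0$, the first curve of Lemma~\ref{lem:readout} now adds $\pm\tau^2\sigma(\ip wx)$ to the output. Therefore $|\frac1N\sum_ir_i\sigma(\ip w{x_i})|\le\lambda$ for every unit vector $w$. Integrating against $\mu$ gives $\frac1N\sum_ir_iy_i\le\lambda t$. Scaling $W$ gives $\frac1N\sum_ir_if_i=\lambda\|W\|^2$. Subtracting, $2\cL+\lambda\|W\|^2\le\lambda t$. Since $\theta$ has the same loss and layer norms as $\theta'$, we obtain $\theta\in\Theta_t$ and $\cL(\theta)\le\lambda t$.

\textbf{Step 3: complexity.} Consider any point of $\Theta_t$, and let $\alpha_j$ be the joint norm of the $j$th rows of all writers. By \eqref{eq:atoms}, $u_L^{(j)}\in\alpha_j\cH$, where
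\[
\cH=\{\ip w\cdot:\|w\|\le1\}+\gamma\sqrt t\sum_{\ell=1}^L\aconv\cN_\ell .
\]
Lemma~\ref{lem:complexity}, with $C_\sigma=1$, gives $K(\cH)\le X+(q-1)\sum_\ell q^{\ell-1}X=q^LX$. Also $\sum_j|W^{(j)}|\alpha_j\le t\sqrt{L+1}$. By \eqref{eq:contract}, the networks in $\Theta_t$ form a class with $K\le2\sqrt{L+1}\,\Gamma X$. Now apply \eqref{eq:sst}, whose event does not depend on $\lambda$.
\end{proof}

\subsection{Necessity of the assumptions and grokking}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
\textbf{Part 1.} Almost surely, the $x_i^{(1)}$ are distinct and so are the $y_i$. Take $A_0=(1,0)$ and $W=1$. Placing one ReLU knot just to the left of each $x_i^{(1)}$ gives a nonsingular triangular system, and hence an interpolating network $\bar\theta$. Suppose
\[
\frac\lambda2\|\bar\theta\|^2<\min_{i\ne j}\frac{(y_i-y_j)^2}{4N}.
\]
If $A_0x_i=A_0x_j$, the two outputs agree and $\cL\ge(y_i-y_j)^2/(4N)$. Hence, on the component of $\{\cLwd\le\cLwd(\bar\theta)\}$ that contains $\bar\theta$, each $A_0(x_i-x_j)$ keeps the sign of $x_i^{(1)}-x_j^{(1)}$.

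With probability tending to one, some pair of inputs spans a line of slope greater than $1$, and some pair a line of slope less than $-1$. The sign conditions then force $A_0^{(1)}>|A_0^{(2)}|$. The output is a function of $A_0x$, so the reflection symmetry of the disc gives
\[
\cE\ge\frac{(A_0^{(1)})^2}{4\|A_0\|^2}\ge\frac18
\]
on the whole component. As in the proof of Theorem~\ref{thm:barron}, a minimizer over the component is a local minimizer. Its training loss is at most $\lambda\|\bar\theta\|^2/2$.

\textbf{Part 2.} The network is $f=\ip wx+\alpha\sin(\ip\omega x+b)$, where $w^\top=WA_0$, $\alpha=WA_1$ and $\omega^\top=B_1A_0$. Consider the auxiliary function
\[
Q(x)=\ip wx+\alpha\sin\bigl(\arcsin x^{(2)}+\ip vx+b\bigr)-x^{(2)}
\]
for parameters in the range
\begin{equation}\label{eq:range}
\|v\|=0.1,\qquad|w^{(2)}|\le0.9,\qquad|\alpha|\le0.9,\qquad|b|\le2 .
\end{equation}
We claim that $Q$ does not vanish identically on the disc. Otherwise $\alpha\ne0$, and the sine term is a linear function. Restricting to $x^{(2)}=0$ gives $v^{(1)}=0$ and $b=0$. Then $\sin(\phi+v^{(2)}\sin\phi)=\beta\sin\phi$ for some constant $\beta$, first for small $\phi$ and then for all $\phi$ by analyticity. Differentiating at $0$ and at $\pi$ gives $1+v^{(2)}=\beta=1-v^{(2)}$. Thus $v=0$, a contradiction.

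Let $\|Q\|_N$ be the root mean square of $Q$ on the sample. For $|w^{(1)}|\le10$, use compactness and the uniform law of large numbers. For $|w^{(1)}|>10$, use the triangle inequality and $\|x^{(1)}\|_N\to1/2$. Together they give an absolute constant $c_0>0$ such that, with probability tending to one, $\|Q\|_N\ge c_0$ throughout \eqref{eq:range}. Let $\lambda<c_0^2/4$.

The numbers $x_i^{(1)}$ are almost surely linearly independent over $\mathbb Q$. By Kronecker's theorem, there are arbitrarily large $F$ such that each $Fx_i^{(1)}$ lies within $\sqrt\lambda/2$ of $\arcsin x_i^{(2)}$ modulo $2\pi$. Put $v=\omega-(F,0)$ and
\[
U=\{\theta:\cLwd(\theta)<\lambda(F+0.8),\ \|v\|<0.1\}.
\]
This open set contains the point
\[
A_0=\sqrt F\,e_1e_1^\top+\tfrac12e_2e_2^\top,\qquad B_1=\sqrt F\,e_1^\top,\qquad A_1=\tfrac12e_2,\qquad W=e_2^\top,\qquad b=0,
\]
at which $\frac12\|\theta\|^2=F+\frac34$ and $\cL\le\lambda/32$.

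Suppose $\cLwd(\theta)<\lambda(F+0.8)$ and $\|v\|\le0.1$. Since $\frac12(\|B_1\|^2+\|A_0e_1\|^2)\ge\omega^{(1)}\ge F-0.1$, we have
\[
\frac\cL\lambda+\frac12\bigl(\|W\|^2+\|A_0e_2\|^2+\|A_1\|^2+b^2\bigr)<0.9 .
\]
Thus $\cL<\lambda$, the last three bounds in \eqref{eq:range} hold, and $\|Q\|_N\le\sqrt{2\lambda}+\sqrt\lambda/2<c_0$. Consequently $\|v\|\ne0.1$. By \eqref{eq:descent}, the whole segment between consecutive iterates stays in $\{\cLwd<\lambda(F+0.8)\}$. Hence GD never leaves $U$.

On $U$, the linear function $h=\ip wx-x^{(2)}$ has $\|h\|_{L^2}\ge1/20$. By the Riemann--Lebesgue lemma, its inner product with $\sin(\ip\omega x+b)$ is $o(1)\|h\|_{L^2}$ as $F\to\infty$, uniformly on $U$. For large $F$, therefore, $\cE\ge\|h\|_{L^2}^2-o(1)\|h\|_{L^2}\ge1/500$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:grok}]
By \eqref{eq:descent}, $\cLwd(\theta^k)\le\lambda R^2/2$. This gives the first claim and $\|\theta^k\|\le R$. Summing \eqref{eq:descent} gives
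\[
\|\theta^k-\theta^0\|^2\le k\eta^2\sum_{j<k}\|\nabla\cLwd(\theta^j)\|^2\le k\eta\lambda R^2 .
\]
Hence $\sqrt{\cE(\theta^k)}\ge\sqrt{\cE(\theta^0)}-\mathsf GR\sqrt{k\eta\lambda}$, which proves the second claim. The third is Theorem~\ref{thm:main}.
\end{proof}

\subsection{Supplementary facts on the scope of the bounds}\label{app:scope}

Let $\sigma$ be $C^2$ with $\sigma(0)=0$, and let $G$ be the matrix from the proof of Lemma~\ref{lem:readout}.

Consider a stationary point whose block parameters all vanish, and put $M=WA_0$. Stationarity gives $\lambda A_0=W^\top G$ and $A_0A_0^\top=W^\top W$, so $\|A_0\|_\op^2\ge\|M\|_\op$. Let $v$ be a top left singular vector of $A_0$, and set $A_1=\tau ve_1^\top$ and $B_1=\pm\tau e_1v^\top$. With the better sign, the objective changes by
\[
\lambda\tau^2\bigl(1-\gamma|\sigma'(0)|\,\|A_0\|_\op^2\bigr)+\mathcal O(\tau^3).
\]
The point is therefore unstable if $\gamma|\sigma'(0)|\,\|M\|_\op>1$.

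Near the origin, $f=WA_0x+\mathcal O(\|\theta\|^3)$. With $G$ evaluated at the origin,
\[
\cLwd(\theta)-\cLwd(0)=\frac\lambda2\|\theta\|^2-\ip G{WA_0}+\mathcal O(\|\theta\|^3).
\]
The origin is thus stable whenever $\|\frac1N\sum_iy_ic_ix_i^\top\|_\op\le\lambda$, however well a nonlinear network could fit the labels.

\begin{thebibliography}{99}\small
\bibitem{absil} P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16, 2005.
\bibitem{bmp} F. Bach, J. Mairal, J. Ponce. Convex sparse matrix factorizations. arXiv:0812.1869.
\bibitem{boix} E. Boix-Adsera. On the inductive bias of infinite-depth ResNets and the bottleneck rank. arXiv:2501.19149.
\bibitem{boursier} E. Boursier, S. Pesme, R.-A. Dragomir. A theoretical framework for grokking: interpolation followed by Riemannian norm minimisation. \emph{NeurIPS}, 2025.
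\bibitem{burer} S. Burer, R. Monteiro. Local minima and convergence in low-rank semidefinite programming. \emph{Math. Program.} 103, 2005.
\bibitem{du} S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. \emph{NeurIPS}, 2018.
\bibitem{frei} S. Frei, G. Vardi, P. Bartlett, N. Srebro. Benign overfitting in linear classifiers and leaky ReLU networks from KKT conditions for margin maximization. \emph{COLT}, 2023.
\bibitem{haeffele} B. Haeffele, R. Vidal. Global optimality in neural network training. \emph{CVPR}, 2017.
\bibitem{he} K. He, X. Zhang, S. Ren, J. Sun. Identity mappings in deep residual networks. \emph{ECCV}, 2016.
\bibitem{jin} C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. \emph{ICML}, 2017.
\bibitem{kamath} P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. \emph{COLT}, 2020.
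\bibitem{kawaguchi} K. Kawaguchi, Y. Bengio. Depth with nonlinearity creates no bad local minima in ResNets. \emph{Neural Networks} 118, 2019.
\bibitem{kim} T. Kim. Grokking on interpolation fibers: kernel tracking and weight-decay clocks in deep nonlinear networks. arXiv:2612.44264.
\bibitem{lee} J. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent only converges to minimizers. \emph{COLT}, 2016.
\bibitem{liu} S. Liu, D. Papailiopoulos, D. Achlioptas. Bad global minima exist and SGD can reach them. \emph{NeurIPS}, 2020.
\bibitem{lyu} K. Lyu, J. Jin, Z. Li, S. Du, J. Lee, W. Hu. Dichotomy of early and late phase implicit biases can provably induce grokking. \emph{ICLR}, 2024.
\bibitem{neyshabur} B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. \emph{COLT}, 2015.
\bibitem{panageas} I. Panageas, G. Piliouras. Gradient descent only converges to minimizers: non-isolated critical points and invariant regions. \emph{ITCS}, 2017.
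\bibitem{power} A. Power, Y. Burda, H. Edwards, I. Babuschkin, V. Misra. Grokking: generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177.
\bibitem{safran} I. Safran, G. Vardi, J. Lee. On the effective number of linear regions in shallow univariate ReLU networks: convergence guarantees and implicit bias. \emph{NeurIPS}, 2022.
\bibitem{shamir} O. Shamir. Are ResNets provably better than linear predictors? \emph{NeurIPS}, 2018.
\bibitem{srebro} N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. \emph{NeurIPS}, 2010.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{wlp} Yifei Wang, J. Lacotte, M. Pilanci. The hidden convex optimization landscape of two-layer ReLU neural networks: an exact characterization of the optimal solutions. arXiv:2006.05900.
\bibitem{wkb} Yuqing Wang, I. G. Kevrekidis, M. Belkin. A theoretical analysis of generalization dynamics in neural networks under gradient descent with weight decay. arXiv:2609.07755.
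\bibitem{xu} M. Xu, G. Vardi, I. Safran. To grok grokking: provable grokking in ridge regression. arXiv:2601.19791.
\bibitem{yun} C. Yun, S. Sra, A. Jadbabaie. Are deep ResNets provably better than linear predictors? \emph{NeurIPS}, 2019.
\bibitem{zhang} C. Zhang, S. Bengio, M. Hardt, B. Recht, O. Vinyals. Understanding deep learning requires rethinking generalization. \emph{ICLR}, 2017.
\end{thebibliography}

\end{document}
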